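# Exploring Sparse Linear MDPs without Comparing All Pairs of Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golowich, Moitra and Rohatgi showed that a sparse linear MDP with $d$ candidate features can be learned in polynomial time from a number of episodes logarithmic in $d$. Their algorithm takes time at least $d^2$, because it asks which features at one step predict which features at the next. The Lasso, its supervised counterpart, takes time nearly linear in $d$. Is the second factor of $d$ the price of exploration?

For statistical query algorithms it is: we show that they need $d^{2-o(1)}$ queries, even with three latent states. Algorithms that inspect individual episodes can do much better. For every constant $c$, we learn a near-optimal policy in time $d^{1+1/c}$, still from logarithmically many episodes, provided that features cancel only within small known blocks. This covers decision tree block MDPs and low-rank MDPs with an explicit feature class. For arbitrary sparse linear MDPs we obtain time $d^{2\omega/3+1/c}$, where $\omega$ is the matrix multiplication exponent. The main idea is that incomplete exploration is always witnessed by two rare events that overlap heavily, and such events can be found by hashing.

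## 1 Introduction

Sparse regression makes it cheap to add candidate features. With $d$ candidates and a target of bounded $\ell_1$ norm, the Lasso needs a number of samples logarithmic in $d$, and first-order methods solve it in time nearly linear in $d$.

Golowich, Moitra and Rohatgi [GMR24a] obtained the first of these guarantees in reinforcement learning. Their polynomial-time algorithm POEM learns a sparse linear Markov decision process (MDP) from logarithmically many episodes. It explores by building an *emulator* of the transitions, which requires a separate $d$-dimensional Lasso for each of the $d$ features at the next step. Other methods for representation learning also search over a candidate at one step together with a candidate at the next [MHKL20, MCK+24, MBFR23, RF25]. The model is meant for very large $d$, so this search is costly.

**Main Question.** *Can we explore a sparse linear MDP, using logarithmically many episodes, in about the time it takes to read the features?*

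There is reason to expect a negative answer. Suppose that $x_1,x_2\in\{\pm1\}^q$ are independent and uniform, except that one coordinate of $x_2$ is a noisy copy of one coordinate of $x_1$. This is a sparse linear MDP, and finding its relevant features is the *light bulb problem*. No almost-linear algorithm is known for that problem [Val15, KKK18]. A fast learner must therefore act well without finding all of the structure in the transitions.

### 1.1 Model

We use the model of [GMR24a]. There is a countable state space $\mathcal X$, a set $\mathcal A$ of $A\ge2$ actions, and a horizon $H$. Write $\mathcal Z=\mathcal X\times\mathcal A$. An *$\ell_1$-bounded linear MDP with bound $C\ge1$* has known features $\phi_h:\mathcal Z\to[-1,1]^d$, and transitions and rewards
$$P_h(x'\mid z)=\langle\phi_h(z),\mu_{h+1}(x')\rangle,\qquad r_h(z)=\langle\phi_h(z),\theta_h\rangle\in[0,1].$$
The unknown parameters satisfy $\sum_{x'}\|\mu_{h+1}(x')\|_1\le C$ and $\|\theta_h\|_1\le C$. This includes the $k$-sparse linear MDPs of [GMR24a], with $C$ equal to $k$ times their norm bound. The learner interacts through episodes and cannot reset to a chosen state.

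Our running time depends on which features can cancel each other.

**Definition 1.1.** The MDP has *cancellation width $b$* if there is a known partition of $[d]$ into blocks of size at most $b$ such that $\langle\phi_h(z)_B,\mu_{h+1}(x')_B\rangle\ge0$ for all blocks $B$ and all $h,z,x'$.

Every linear MDP has width $d$. If $\phi$ and $\mu$ are entrywise nonnegative, it has width $1$. The definition places no condition on the rewards.

### 1.2 Main results

Fix $\epsilon,\delta\in(0,1/2]$ and let $N=CAH/\epsilon$.

**Theorem 1.2 (Almost-linear time).** *For every integer $c\ge2$ there is an algorithm with the following guarantee. In any $\ell_1$-bounded linear MDP of cancellation width $b$, it outputs an $\epsilon$-optimal policy with probability at least $1-\delta$. It uses $(bN)^{O(c)}\log(d/\delta)$ episodes and time*
$$d^{1+1/c}\cdot(bN)^{O(c)}\log^{O(1)}(d/\delta).$$

The exponent of $d$ cannot go below $1$, since even for $H=1$ the learner must locate the feature that determines the reward.

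**Theorem 1.3 (Subquadratic time in general).** *For every fixed integer $c\ge2$, the same conclusion holds in every $\ell_1$-bounded linear MDP, with $N^{O(c)}\log(d/\delta)$ episodes and time*
$$d^{2\omega/3+1/c}\cdot N^{O(c)}\log^{O(1)}(d/\delta).$$

The bound $\omega<2.372$ [ADV+25] gives $2\omega/3<1.582$. The bound $\omega\le9/4$ from a recent preprint [Ope26] would give $3/2$.

Both algorithms look at individual episodes, and this is necessary. A *statistical query* (SQ) of tolerance $t$ consists of a policy, possibly history-dependent, and a $[-1,1]$-valued function of the trajectory, including its rewards. The answer is the expectation of the function under the policy, up to an error of $t$ (compare [Kea98]).

**Theorem 1.4 (Statistical queries need quadratic time).** *Let $H\ge9$, let $q\ge H$ be prime, and let $t=16H2^{-H}$. There are $q^2$ MDPs with common features, $d=2q$, $A=C=2$, cancellation width $1$ and optimal value $1$, and SQ oracles of tolerance $t$ for them, with the following property. On a uniformly random member, any algorithm that makes $m$ queries outputs a policy of value greater than $t$ with probability at most $(m+1)2^{H^2}/q^2$.*

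Take $H=\lceil(\log q)^{1/3}\rceil$. Then $t$ is smaller than every inverse polynomial in $H$ and $\log d$, and still $d^{2-o(1)}$ queries are needed. Theorem 1.2 solves the same instances in time $d^{1+1/c}\operatorname{polylog}d$. For comparison, $\ell_1$-constrained regression needs only a nearly linear number of queries [FGV17].

We have not optimized the polynomials in $N$, whose degrees are large. We do not know whether the exponent in Theorem 1.3 can be improved.

**Our techniques.** We show that exploration reduces to finding *rare pairs*. These are nonnegative linear functions at consecutive steps whose means are small and whose product has a comparable mean. The scale of these means can be taken much smaller than the other parameters of the reduction. A search procedure that loses an arbitrary polynomial factor in the quality of the pair is therefore good enough, and fast similarity search provides exactly such a procedure.

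### 1.3 Applications: block MDPs and low-rank MDPs

The main application in [GMR24a] is to block MDPs on $\{0,1\}^n$ whose decoder is a decision tree of depth $\log_2s$. Appendix E of that paper represents them as linear MDPs with $d\le Asn^{\log_2s}$ and $C\le s^2A$. Both $\phi$ and $\mu$ are nonnegative in that representation, so Theorem 1.2 applies with $b=1$.

**Corollary 1.5.** *For every fixed $c$, decision tree block MDPs can be learned from $\operatorname{poly}(s,A,H,1/\epsilon)\log(n/\delta)$ episodes in time $n^{(1+1/c)\log_2s}\operatorname{poly}(s,A,H,1/\epsilon,\log(n/\delta))$.*

Next consider a low-rank MDP of rank $k$, whose true feature map at each step belongs to a given list $\Phi$. Assume the usual normalization: all candidates have Euclidean norm at most $1$, and $\|\sum_xF(x)\mu_h(x)\|_2\le\sqrt k$ for all $F:\mathcal X\to[0,1]$. Assume also that the rewards are linear in the true features, with $\|\theta_h\|_2\le\sqrt k$. Concatenating the candidates gives a linear MDP with $d=k|\Phi|$, $C\le2k^{3/2}$ and width $k$.

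**Corollary 1.6.** *For every fixed $c$, these MDPs can be learned from $\operatorname{poly}(k,A,H,1/\epsilon)\log(|\Phi|/\delta)$ episodes in time $|\Phi|^{1+1/c}\operatorname{poly}(k,A,H,1/\epsilon,\log(|\Phi|/\delta))$.*

The correct candidate may differ from step to step, which is what makes a search over pairs seem necessary.

### 1.4 Additional related work

**Sparse and low-rank MDPs.** If an exploratory policy is supplied in advance, one Lasso per step suffices [HLSW21]. Without such help, we know of no earlier subquadratic algorithm for sparse linear MDPs that uses logarithmically many episodes. The minimax objectives of [MCK+24, MBFR23] couple a candidate with a discriminator built from a second candidate, so enumeration takes time at least $|\Phi|^2$. The recent near-optimal rates of [HC26] require a class of complete transition kernels. The works [GMR24b, RF25] compare exploration with regression up to polynomial factors, whereas we study the exponent.

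**Borrowed tools.** Our outer loop uses Policy Search by Dynamic Programming (PSDP) [BKSN03]. It is modeled on the truncation and repeated phases of [GMR24a], and its potential is a coverability argument as in [XFB+23]. The comparison of real and resampled transitions in Section 6 follows [MHKL20].

**Similarity search.** We use MinHash [Bro97] as a locality-sensitive hash [IM98]. Cohen et al. [CDF+01] used it to find associations between infrequent items. Theorem 1.3 uses the correlation search of Karppa, Kaski and Kohonen [KKK18], which improves on [Val15]. Such searches have also accelerated sparse estimation [Pen24, IP26]. Earlier uses of hashing in reinforcement learning hash states [THF+17] or actions [SSX21], while we hash candidate features.

### 1.5 Organization of the paper

Section 2 fixes notation and Section 3 gives an overview. Section 4 reduces learning to finding rare pairs. Sections 5, 6 and 7 prove Theorems 1.2, 1.3 and 1.4. Appendix A proves the two search lemmas.

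## 2 Preliminaries

Time counts arithmetic operations and comparisons. We assume that $d\ge2$ and that evaluating $\phi_h(z)$ takes time $O(d)$. For a measure $\lambda$, we write $\lambda(F)$ for the integral of $F$. Let $z_h=(x_h,a_h)$, and let $d_h^\pi$ be the law of $z_h$, or of $x_h$, under the policy $\pi$.

For $h\ge2$, set $\nu_h(x)=\|\mu_h(x)\|_1$ and $\nu_h(x,a)=\nu_h(x)/A$. Then
$$\nu_h(\mathcal X)\le C,\qquad P_{h-1}(x\mid z)\le\nu_h(x),\qquad d_h^\pi(x)\le\nu_h(x).\tag{1}$$
The measure $\nu_h$ appears only in the analysis.

An *atom* at step $h$ is a function $\langle\phi_h(\cdot),u\rangle$ that is nonnegative on $\mathcal Z$, where $\|u\|_1\le1$ and $u$ is supported on one block. Atoms take values in $[0,1]$. For Theorem 1.3 we use the partition with a single block.

**Lemma 2.1.** *For every $F:\mathcal X\to[0,1]$, the function $z\mapsto\sum_xP_h(x\mid z)F(x)$ equals $\sum_Bc_Bf_B$, where the $f_B$ are atoms, $c_B\ge0$ and $\sum_Bc_B\le C$.*

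*Proof.* Let $u=\sum_xF(x)\mu_{h+1}(x)$ and $c_B=\|u_B\|_1$. For $c_B>0$, let $f_B=\langle(\phi_h)_B,u_B\rangle/c_B$. This function is nonnegative by Definition 1.1. ∎

## 3 Technical overview

**A lock with decoys.** Consider a combination lock in which a random policy survives $h$ steps with probability $2^{-h}$. At each step, one hidden feature indicates survival. The other features are independent decoys that fire just as often. No feature looks special by itself, which is the source of the SQ lower bound.

Now associate with each feature the set of episodes in which it fires. The sets of the true features at steps $h$ and $h+1$ have Jaccard similarity about $1/2$. Unrelated sets have similarity about $2^{-h}$. With this gap, MinHash finds the true pair in time $d^{1+O(1/h)}$. Hashing thus becomes effective when survival becomes rare, which is also when random exploration stops working.

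**General MDPs.** Suppose that our policies reach some set of states with probability $O(\tau)$, while another policy reaches it much more often. We take two Bellman backups of its indicator and extract an atom from each. This gives functions $f$ and $g$ with
$$\mathbb Ef,\ \mathbb Eg\le\Gamma\tau,\qquad\mathbb E[f(z_h)g(z_{h+1})]\ge\tau/\Gamma,$$
where $\Gamma$ does not depend on $\tau$. The search may return a different and weaker pair. We then mask the region that it found and search again. Each such region uses up part of the bounded mass of $\nu_{h+1}$, so the process ends. The masked region is rare under our policies, and we use it as an exploration bonus.

**Cancellations.** Within a small block, a single elliptical bonus dominates the squares of all rare atoms. This gives one set per block to hash. For unrestricted cancellations we have no such short list. We instead optimize a concave contrastive objective, finding large entries of its $d\times d$ gradient by fast matrix multiplication.

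## 4 From rare pairs to a near-optimal policy

Set
$$\eta=\frac{\epsilon}{4H^2},\quad K=\frac{8AC}{\eta},\quad\Gamma=8K^5,\quad\alpha=\frac1{2K},\quad T=\Big\lceil\frac{4ACH}{\alpha}\Big\rceil,\quad L=\frac{4A^2H^2TC}{\alpha}.$$
These numbers and their reciprocals are $N^{O(1)}$. Two further parameters, $\tau\in(0,\frac1{2A}]$ and $\gamma\in(0,1)$, will be chosen in Sections 5 and 6.

Given a list of policies $\Psi$, define a distribution $\rho_h$ on $\mathcal Z$ as follows. Draw $\pi\in\Psi$ and $k\in[h]$ uniformly. Follow $\pi$ before step $k$, play uniformly from step $k$ onwards, and output $z_h$. Let $\rho_h^+$ be the law of $z_{h+1}$ in the same experiment. We call $(z_h,z_{h+1})$ a *real pair*. Considering the cases $k\le h$ for $\rho_{h+1}$ and $k=h$ for $\rho_h$ gives, pointwise on $\mathcal Z$,
$$\rho_h^+\le2\rho_{h+1},\qquad\sum_{\pi\in\Psi}d_{h+1}^\pi\le A^2H|\Psi|\,\rho_h^+.\tag{2}$$

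**Definition 4.1.** Fix $\Psi$, a step $h\le H-2$ and a *mask* $w:\mathcal Z\to[0,1]$. A *rare pair for $w$* consists of an atom $f$ at step $h$ and an atom $g$ at step $h+1$ such that
$$\rho_h(f)\le\Gamma\tau,\qquad\rho_h^+(g)\le\Gamma\tau,\qquad\mathbb E_{\rm real}[f(z)w(z')g(z')]\ge\tau/\Gamma.$$
A *pair finder* receives $w$, draws fresh real pairs, and returns either $\bot$ or a function $s:\mathcal Z\to[0,1]$. A call *succeeds* if both of the following hold:

1. If it returns $s$, then $\nu_{h+1}(ws)\ge\gamma+L\rho_h^+(s)$.
2. If it returns $\bot$, then there is no rare pair for $w$.

**Algorithm 1.** Initially $\Psi$ contains only the uniform policy. For $t=1,\dots,T$:

1. For each $h\le H-2$:
   - Set $w\equiv1$ and call the pair finder repeatedly. Whenever it returns $s$, replace $w$ by $w(1-s)$. Stop at the first $\bot$, or after $\lfloor C/\gamma\rfloor+1$ calls.
   - Let $\pi_{t,h}$ be the output of PSDP for the bonus reward $1-w(z_{h+1})$.
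2. Let $\hat\pi_t$ be the output of PSDP for the true rewards.
3. Append all the policies $\pi_{t,h}$ to $\Psi$.

Finally, estimate the value of each $\hat\pi_t$ to within $\epsilon/4$ by sampling, and return the best one.

**Theorem 4.2.** *Suppose that, with probability at least $1-\delta/2$, all calls to the pair finder succeed. Then Algorithm 1 is $\epsilon$-optimal with probability at least $1-\delta$. It makes $\operatorname{poly}(N)/\gamma$ calls. Outside these calls it uses $\operatorname{poly}(N,1/\tau)\log(d/\delta)$ episodes, and its work consists of $d\cdot\operatorname{poly}(N,1/\tau,1/\gamma,\log(d/\delta))$ operations and $\operatorname{poly}(N,1/\tau,1/\gamma,\log(d/\delta))$ evaluations of returned functions.*

To analyze a round, define the *unexplored sets* by $S_1=S_2=\emptyset$ and
$$S_h=\{x:\rho_h(x)<\tau\nu_h(x)\}\quad\text{for }h\ge3.$$
For every $h$ and $\pi$,
$$\rho_h(S_h)\le C\tau,\qquad d_h^\pi(x)\le\rho_h(x)/\tau\quad\text{for }x\notin S_h.\tag{3}$$
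For $h\ge3$ this follows from (1). For $h\le2$ it follows from $\rho_h(x)\ge d_h^\pi(x)/(2A)$.

Let $G_h$ be the event that $x_j\notin S_j$ for all $j\le h$. We say that $\Psi$ *leaks at $h$* if some policy satisfies $\Pr^\pi[G_h,\ x_{h+2}\in S_{h+2}]\ge\eta$. The theorem follows from two lemmas.

**Lemma 4.3 (Leaks have rare witnesses).** *Suppose that $\Psi$ leaks at $h$ and that $w$ has no rare pair. Then some policy satisfies $\mathbb E^\pi[\mathbf 1_{G_h}(1-w(z_{h+1}))]\ge\alpha$.*

**Lemma 4.4 (PSDP).** *Let $Y$ be either the total true reward, in which case set $m=H$, or the bonus $1-w(z_{h+1})$, in which case set $m=h$. With probability at least $1-\beta$, PSDP returns $\hat\pi$ such that*
$$\mathbb E^{\hat\pi}[Y]\ge\mathbb E^\pi[\mathbf 1_{G_m}Y]-\alpha/2\quad\text{for all }\pi.$$
*It uses $n=\operatorname{poly}(N,1/\tau)\log(d/\beta)$ episodes and, apart from running them, time $nd\operatorname{poly}(N,1/\tau)$.*

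*Proof of Theorem 4.2.* Choose the failure probabilities of the PSDP calls and the value estimates to sum to at most $\delta/2$. Assume from now on that nothing fails.

An update $w\leftarrow w(1-s)$ decreases $\nu_{h+1}(w)$ by at least $\gamma+L\rho_h^+(s)$. Initially $\nu_{h+1}(w)\le C$. There are therefore at most $C/\gamma$ updates, the loop ends with $\bot$, and the final mask has no rare pair. Since $1-w$ is at most the sum of the returned functions,
$$\rho_h^+(1-w)\le C/L.\tag{4}$$

Fix $h$, and number the rounds that leak at $h$ as $1,\dots,m$ in chronological order. Let $y_i=1-w$ be the bonus in the $i$-th such round, and let $p_i$ be the law of $z_{h+1}$ under the policy trained on it. Lemmas 4.3 and 4.4 give $p_i(y_i)\ge\alpha/2$. Since $|\Psi|\le HT$, (2) and (4) give
$$\sum_{i<j}p_i(y_j)\le A^2H^2T\cdot C/L=\alpha/4\quad\text{for every }j.$$
Let $u_i=y_i\prod_{j>i}(1-y_j)$. Then $\sum_iu_i\le1$ and $u_i\ge y_i-\sum_{j>i}y_j$. Since $p_i(x,a)\le\nu_{h+1}(x)$,
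$$AC\ge\sum_ip_i(u_i)\ge m\alpha/2-m\alpha/4.$$
Hence $m\le4AC/\alpha$. Summing over $h\le H-2$ shows that fewer than $T$ rounds leak.

Consider a round $t$ with no leak. A union bound over the first step at which an unexplored set is entered gives $\Pr^\pi[G_H]\ge1-H\eta$ for every $\pi$. By Lemma 4.4, $\hat\pi_t$ has suboptimality at most $H^2\eta+\alpha/2\le\epsilon/2$. The final selection loses at most $\epsilon/2$ more.

At each step, each computed policy maximizes either a linear function or a bonus over the $A$ actions. Each bonus involves at most $C/\gamma+1$ returned functions. The resource bounds follow. ∎

### 4.1 Existence of rare pairs

*Proof of Lemma 4.3.* Write $\mathcal TF(z)=\mathbb E[F(z_{h+1})\mid z_h=z]$, where $a_{h+1}$ is uniform. Let $\pi$ witness the leak, and define
$$\lambda(z)=\Pr{}^\pi[G_h,\ z_h=z],\qquad v(z')=P_{h+1}(S_{h+2}\mid z').$$
The measure $\lambda$ has mass at most $1$, and (3) gives $\lambda\le(A/\tau)\rho_h\le(K/\tau)\rho_h$. The leak gives $\lambda(\mathcal Tv)\ge\eta/A$. By (2) and (3),
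$$\rho_h^+(v)\le2\rho_{h+1}(v)=2\rho_{h+1}^+(S_{h+2})\le4\rho_{h+2}(S_{h+2})\le4C\tau.$$

*Choosing $g$.* Write $v=\sum_Bc_Bg_B$ as in Lemma 2.1. The atoms with $\rho_h^+(g_B)>K\tau$ have total weight at most $4C/K=\eta/(2A)$. The other atoms therefore contribute at least $\eta/(2A)$ to $\lambda(\mathcal Tv)$. One of them, which we call $g$, satisfies
$$\rho_h^+(g)\le K\tau,\qquad\lambda(\mathcal Tg)\ge\frac{\eta}{2AC}\ge\frac1K.$$

Suppose that the conclusion of the lemma fails. Applying this to $\pi$ with a uniform action at step $h+1$ gives $\lambda(\mathcal T(1-w))<1/(2K)$. Then $F=\mathcal T(wg)$ satisfies $\lambda(F)\ge1/(2K)$, so
$$\rho_h(F)\le K\tau,\qquad\rho_h(F^2)\ge\frac\tau K\lambda(F^2)\ge\frac\tau K\lambda(F)^2\ge\frac{\tau}{4K^3}.$$

*Choosing $f$.* Write $F=\sum_Bc'_Bf_B$ as in Lemma 2.1, so that $\rho_h(F^2)=\sum_Bc'_B\rho_h(f_BF)$. The atoms with $\rho_h(f_B)>\Gamma\tau$ have total weight at most $K/\Gamma$. Each of them has $\rho_h(f_BF)\le\rho_h(F)\le K\tau$, so together they contribute at most $K^2\tau/\Gamma=\tau/(8K^3)$. Some remaining atom $f$ thus satisfies
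$$\mathbb E_{\rm real}[f(z)w(z')g(z')]=\rho_h(fF)\ge\frac{\tau}{8K^3C}\ge\frac\tau\Gamma.$$
So $(f,g)$ is a rare pair for $w$, a contradiction. ∎

### 4.2 Analysis of PSDP

*Proof of Lemma 4.4.* For a bonus, let $\hat\pi_{h+1}$ maximize the bonus over actions, and define later steps arbitrarily. In either case, proceed through $j=m,\dots,1$ as follows. Sample $z_j\sim\rho_j$, follow the part of $\hat\pi$ already constructed, and record the reward collected from step $j$ onwards. Its conditional mean $Q_j$ is linear in $\phi_j$, with coefficients of $\ell_1$ norm at most $CH$. Fit $\hat Q_j$ by least squares over this $\ell_1$ ball, and let $\hat\pi_j$ be greedy for $\hat Q_j$.

Set $\zeta=\frac{\alpha}{4H}\sqrt{\tau/A}$. By Hoeffding's inequality for each second moment of the features and response, the empirical loss is uniformly within $\zeta^2/4$ of its mean. The Frank–Wolfe method minimizes it to within $\zeta^2/2$ in $O(C^2H^2/\zeta^2)$ iterations [Jag13, Theorem 1], each taking time $O(nd)$. With the stated resources we therefore have $\rho_j((\hat Q_j-Q_j)^2)\le\zeta^2$ for all $j$.

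Let $\Delta_j(x)=\max_a|\hat Q_j-Q_j|(x,a)$. By Cauchy–Schwarz and (3),
$$\mathbb E^\pi[\mathbf 1_{G_j}\Delta_j(x_j)]\le\zeta\sqrt{A/\tau}=\frac{\alpha}{4H}.$$
Let $r_j$ denote the reward being optimized, and let $V_j\ge0$ be the value function of $\hat\pi$. Greediness gives $V_j(x)\ge Q_j(x,a)-2\Delta_j(x)$ for all $a$. With $G_0$ the sure event,
$$\mathbb E^\pi[\mathbf 1_{G_{j-1}}V_j(x_j)]\ge\mathbb E^\pi[\mathbf 1_{G_j}V_j(x_j)]\ge\mathbb E^\pi[\mathbf 1_{G_j}(r_j(z_j)+V_{j+1}(x_{j+1}))]-\frac{\alpha}{2H}.$$
Sum over $j\le m$, using $G_m\subseteq G_j$. For the true rewards, $V_{H+1}=0$. For a bonus, $V_{h+1}(x_{h+1})\ge1-w(z_{h+1})$. The claim follows in both cases. ∎

## 5 Finding rare pairs by hashing

The Jaccard similarity of two nonempty sets is $J(U,V)=|U\cap V|/|U\cup V|$. We use the standard MinHash guarantee, proved in Appendix A.

**Lemma 5.1.** *Let $\theta\le1/2$, and consider two lists of at most $d$ nonempty subsets of $[n]$. There is an algorithm that runs in time $d^{1+1/c}\operatorname{poly}(n,1/\theta,\log(d/\beta))$ and returns either nothing or a pair, one set from each list, with $J\ge\theta^c$. If some such pair has $J\ge\theta$, it returns a pair with probability at least $1-\beta$.*

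In this section set
$$\theta=\frac1{72b\Gamma^7},\qquad\gamma=\frac{\theta^{c+1}}2,\qquad\tau=\frac{\gamma}{bL}.$$

**Lemma 5.2.** *In an MDP of cancellation width $b$, there is a pair finder that succeeds with probability at least $1-\beta$. It uses $(bN)^{O(c)}\log(d/\beta)$ real pairs and evaluations of $w$, and further time $d^{1+1/c}(bN)^{O(c)}\log^{O(1)}(d/\beta)$. Its output can be evaluated in time $O(d+b^2)$.*

*Proof.* **One function per block.** Let $\Sigma_B=\mathbb E_{\rho_h}[(\phi_h)_B(\phi_h)_B^\top]$. With $O(b^2\tau^{-2}\log(d/\beta))$ samples, the empirical matrices satisfy $\|\hat\Sigma_B-\Sigma_B\|_{\rm op}\le\tau$ for all $B$, except with probability $\beta/3$. Define the clipped elliptical bonus (compare [JYWJ20])
$$\psi_B(z)=\min\{1,\ \tau\,\phi_h(z)_B^\top(\hat\Sigma_B+\tau I)^{-1}\phi_h(z)_B\}.$$
Define $\psi'_B$ in the same way from $\phi_{h+1}$ and $\rho_h^+$. Since $\Sigma_B\preceq\hat\Sigma_B+\tau I$, and likewise at the next step,
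$$\rho_h(\psi_B)\le b\tau,\qquad\rho_h^+(\psi'_B)\le b\tau.\tag{5}$$
Define the overlaps $o_{BB'}=\mathbb E_{\rm real}[\psi_B(z)w(z')\psi'_{B'}(z')]$.

**A rare pair gives a large overlap.** Suppose that $(f,g)$ is a rare pair on blocks $B$ and $B'$, and let $u$ be the coefficient vector of $f$. Since $0\le f\le1$ and $\|u\|_2\le1$,
$$u^\top(\hat\Sigma_B+\tau I)u\le\rho_h(f^2)+2\tau\le3\Gamma\tau.$$
Cauchy–Schwarz and $f\le1$ now give $f^2\le3\Gamma\psi_B$. Similarly $g^2\le3\Gamma\psi'_{B'}$. By Hölder's inequality,
$$(\tau/\Gamma)^3\le(\mathbb E[fwg])^3\le\mathbb E[f^2wg^2]\;\mathbb E[f]\;\mathbb E[g]\le9\Gamma^2o_{BB'}(\Gamma\tau)^2.$$
Thus $o_{BB'}\ge\tau/(9\Gamma^7)=8\theta b\tau$.

**Hashing.** Draw $n=\Theta(\log(d/\beta)/(\theta^{c+1}b\tau))$ fresh real pairs $(z_i,z_i')$. Put $i$ into a set $U_B$ with probability $\psi_B(z_i)$, and into a set $V_B$ with probability $w(z_i')\psi'_B(z_i')$, using independent coins. Then $|U_B\cap V_{B'}|$ is binomial with mean $no_{BB'}$.

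Let $M=2b\tau n$. By Chernoff bounds, the following all hold except with probability $\beta/3$:

- Every set has size at most $M$.
- If $o_{BB'}\ge8\theta b\tau$, then $|U_B\cap V_{B'}|\ge2\theta M$.
- If $o_{BB'}<\theta^{c+1}b\tau$, then $|U_B\cap V_{B'}|<\theta^{c+1}M$.

Discard the sets of size less than $\theta M$, and apply Lemma 5.1 with failure probability $\beta/3$. If it returns $(U_B,V_{B'})$, output $s=\psi'_{B'}$. Otherwise output $\bot$.

If a rare pair exists, its two sets survive and have Jaccard similarity at least $\theta$, so the output is not $\bot$. Conversely, any returned sets have intersection at least $\theta^c\cdot\theta M$. By (1) and (5),
$$\theta^{c+1}b\tau\le o_{BB'}\le\rho_h(\psi_B)\,\nu_{h+1}(ws)\le b\tau\,\nu_{h+1}(ws).$$
Hence $\nu_{h+1}(ws)\ge2\gamma=\gamma+Lb\tau\ge\gamma+L\rho_h^+(s)$.

All the work outside Lemma 5.1 is done block by block, and takes time $d(bN)^{O(c)}\log(d/\beta)$. ∎

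*Proof of Theorem 1.2.* Apply Theorem 4.2 and Lemma 5.2, with $\beta$ equal to $\delta/2$ divided by the maximum number of calls. Each call uses fresh episodes, so its guarantee holds conditionally on the past. Both $1/\tau$ and $1/\gamma$ are $(bN)^{O(c)}$, which gives the stated bounds. ∎

## 6 Finding rare pairs in a general linear MDP

We use the following form of the algorithm of [KKK18]. It needs no bound on the number of correlated pairs, and is proved in Appendix A.

**Lemma 6.1.** *Let $\sigma\le1/2$. Given $a_i,a'_j\in[-1,1]^n$ for $i,j\in[d]$, write $\chi_{ij}=\langle a_i,a'_j\rangle/n$. There is an algorithm that runs in time $d^{2\omega/3+O(1/c)}\operatorname{poly}(n,1/\sigma,\log(d/\beta))$ and returns either nothing or a pair with $|\chi_{ij}|\ge\sigma^c$. If $\max_{i,j}|\chi_{ij}|\ge\sigma$, it returns a pair with probability at least $1-\beta$.*

In this section set
$$\tau=\frac1{2L\Gamma^3},\qquad\gamma=\frac{\tau}{20\Gamma},\qquad\sigma=\frac{\gamma}{2L},\qquad R=\sigma^{-c}.$$

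**Lemma 6.2.** *In every $\ell_1$-bounded linear MDP, there is a pair finder that succeeds with probability at least $1-\beta$. It uses $N^{O(c)}\log(d/\beta)$ real pairs and evaluations of $w$, and further time $d^{2\omega/3+O(1/c)}N^{O(c)}\log^{O(1)}(d/\beta)$. Its output can be evaluated in time $O(d)+N^{O(c)}\log(d/\beta)$.*

*Proof.* **A concave objective.** A *fake pair* is a sample from $\rho_h\times\rho_h^+$. We obtain one from two independent real pairs. For $F:\mathcal Z^2\to[0,1]$, let
$$\Lambda(F)=\mathbb E_{\rm real}[w(z')F(z,z')]-L\,\mathbb E_{\rm fake}[F(z,z')].$$
For $W\in\mathbb R^{d\times d}$, let $F_W(z,z')=\phi_h(z)^\top W\phi_{h+1}(z')$, and let $\bar F_W$ be $F_W$ clipped to $[0,1]$. Write $\|W\|_1$ for the entrywise norm.

Define $\ell(t)=(t+\sigma)^2/(4\sigma)$ for $|t|\le\sigma$, and $\ell(t)=t_+$ otherwise. This function is convex and satisfies $t_+\le\ell(t)\le t_++\sigma$. Its derivative lies in $[0,1]$ and is $(1/\sigma)$-Lipschitz. The objective
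$$\mathcal J(W)=\mathbb E_{\rm real}[w\cdot(1-\ell(1-F_W))]-L\,\mathbb E_{\rm fake}[\ell(F_W)]$$
is concave, and $\mathcal J(W)\le\Lambda(\bar F_W)$.

If $(f,g)$ is a rare pair, then $f(z)g(z')=F_{W^\star}(z,z')$ for some $W^\star$ with $\|W^\star\|_1\le1$. This function takes values in $[0,1]$, so
$$\mathcal J(W^\star)\ge\frac\tau\Gamma-L\Gamma^2\tau^2-(1+L)\sigma\ge9\gamma.\tag{6}$$

Let $\hat{\mathcal J}$ be the empirical objective on $n$ real and $n$ fake pairs, where $n=\Theta(L^2R^2\gamma^{-2}\log(d/\beta))$. The class $\{F_W:\|W\|_1\le R\}$ has Rademacher complexity at most $R\sqrt{2\log(2d^2)/n}$. Both losses are $L$-Lipschitz and are $O(LR)$ in absolute value on this class. By contraction and the Rademacher generalization bound [SB14, Chapter 26], except with probability $\beta/3$,
$$|\hat{\mathcal J}(W)-\mathcal J(W)|\le\gamma\quad\text{whenever }\|W\|_1\le R.\tag{7}$$

**Optimizing without forming the gradient.** The gradient has entries
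$$\nabla\hat{\mathcal J}(W)_{ij}=\frac1n\sum_{k=1}^{2n}y_k\,\phi_h(z_k)_i\,\phi_{h+1}(z_k')_j,$$
with explicit weights $|y_k|\le L$. These entries equal $2L\chi_{ij}$ for vectors in $[-1,1]^{2n}$, so Lemma 6.1 applies. We give its calls total failure probability $\beta/3$.

If the lemma returns $(i,j)$, let $V=\operatorname{sign}(\chi_{ij})R\,e_ie_j^\top$. Otherwise let $V=0$. In the first case $\langle\nabla\hat{\mathcal J}(W),V\rangle\ge2L$, and $2L$ bounds every entry of the gradient. In the second case every entry has absolute value less than $\gamma$. In both cases,
$$\langle\nabla\hat{\mathcal J}(W),V\rangle\ge\max_{\|W'\|_1\le1}\langle\nabla\hat{\mathcal J}(W),W'\rangle-\gamma.\tag{8}$$

Start at $W=0$ and set $\xi=\gamma\sigma/(4LR^2)$. Perform $\lceil\xi^{-1}\log(2L/\gamma)\rceil=N^{O(c)}$ updates
$$W\leftarrow(1-\xi)W+\xi V.$$
Throughout, $\|W\|_1\le R$ and $W$ has $N^{O(c)}$ nonzero entries. At the end, return $\bot$ if $\hat{\mathcal J}(W)<5\gamma$.

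Suppose that a rare pair exists, and let $D=\hat{\mathcal J}(W^\star)-\hat{\mathcal J}(W)$. Initially $D\le2L$, by concavity. Since $|F_V-F_W|\le2R$, smoothness, concavity and (8) show that one update replaces $D$ by at most
$$(1-\xi)D+\xi\gamma+4\xi^2LR^2/\sigma=(1-\xi)D+2\xi\gamma.$$
At the end $D\le3\gamma$. By (6) and (7), $\hat{\mathcal J}(W)\ge5\gamma$, so we do not return $\bot$.

**Producing the output.** Whenever $\hat{\mathcal J}(W)\ge5\gamma$, (7) gives $\Lambda(\bar F_W)\ge4\gamma$. Draw fresh $z_1,\dots,z_n\sim\rho_h$ and return
$$s=\frac1n\sum_k\bar F_W(z_k,\cdot).$$
Then $\nu_{h+1}(ws)-L\rho_h^+(s)$ is an average of $n$ independent variables in $[-L,C]$. By (1), their mean is at least $\Lambda(\bar F_W)\ge4\gamma$. Since $C\le L$, Hoeffding's inequality makes the average at least $\gamma$, except with probability $\beta/3$. The sparsity of $W$ gives the stated evaluation time. ∎

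*Proof of Theorem 1.3.* Combine Theorem 4.2 and Lemma 6.2 as in the proof of Theorem 1.2, and multiply $c$ by a suitable absolute constant. ∎

## 7 A quadratic lower bound for statistical queries

We prove Theorem 1.4 using the lock from Section 3 and an orthogonality argument in the style of [BFJ+94].

**The instances.** States are vectors in $\{0,1,*\}^q$, indexed by $\mathbb F_q$, and actions are bits. An instance is specified by indices $I=(i_1,\dots,i_H)$. The latent state at step $h$ is coordinate $i_h$, and it is initially a uniform bit.

If the action equals the latent state, the next latent state is a fresh uniform bit. Otherwise it is $*$. Every other coordinate at step $h$ is drawn independently: it equals $0$ and $1$ with probability $2^{-h}$ each, and $*$ otherwise. The only reward is at step $H$, where it is $1$ if the action equals the latent state. The optimal value is $1$.

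Take the features $\mathbf 1[x(i)=a]$ and $\mathbf 1[x(i)\ne a]$ for $i\in\mathbb F_q$. Each $\mu_{h+1}$ has two nonzero coordinates, and both are probability distributions. Thus $d=2q$, $C=2$ and the width is $1$.

Our family consists of the $q^2$ sequences $I$ for which $h\mapsto i_h$ is affine over $\mathbb F_q$. Two distinct such sequences agree in at most one position.

**Removing the interaction.** Let $y$ be an array of strings $y_{h,i}\in\{0,1\}^h$. Run a policy against $y$ as follows. At step $h$, coordinate $i$ shows the last bit of $y_{h,i}$ if its first $h-1$ bits equal $a_{1:h-1}$, and shows $*$ otherwise.

Write $\mathbb E_0$ and $\Pr_0$ for a uniformly random array. To simulate instance $I$, draw $u\in\{0,1\}^H$ uniformly, condition on $y_{h,i_h}=u_{1:h}$ for every $h$, and pay the reward $\mathbf 1[a_{1:H}=u]$. Given $u$, the array has density
$$\prod_{h=1}^H\bigl(1+e_{h,u}(y_{h,i_h})\bigr)=1+\sum_he_{h,u}(y_{h,i_h})+E_{I,u}(y),$$
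where $e_{h,u}(v)=2^h\mathbf 1[v=u_{1:h}]-1$, and $E_{I,u}$ collects the products of at least two factors.

Each factor has mean zero. For $I\ne I'$, every term of $E_{I,u}$ involves a string on which $E_{I',u}$ does not depend. So for fixed $u$, the functions $E_{I,u}$ are orthogonal. Their squared norms are at most that of the full density, which is $2^{H(H+1)/2}$.

**One query.** Fix a query $(\pi,F)$. Let $F_u(y)$ be the mean of $F$ when $\pi$ runs against $y$ with final reward $\mathbf 1[a_{1:H}=u]$. Let $F_\varnothing(y)$ be its mean when the reward is always $0$. Neither function depends on $I$, and
$$|F_u(y)-F_\varnothing(y)|\le2\Pr[a_{1:H}=u\mid y].$$

Call $I$ *exposed* if $|\mathbb E_0[E_{I,u}F_u]|>t/2$ for some $u$. By Bessel's inequality, the number of exposed instances is at most
$$2^H\cdot2^{H(H+1)/2}\cdot4/t^2\le2^{H(H+7)/2}\le2^{H^2}.$$

We claim that $\mathbb E_0F_\varnothing$ is a valid answer for every unexposed $I$. The exact answer is
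$$2^{-H}\sum_u\mathbb E_0\Big[\Big(1+\sum_he_{h,u}(y_{h,i_h})+E_{I,u}\Big)F_u\Big].$$
The terms $E_{I,u}$ contribute at most $t/2$ in absolute value. In the remaining terms, replace $F_u$ by $F_\varnothing$. The result is $\mathbb E_0F_\varnothing$, because $\sum_ue_{h,u}=0$. The replacement costs at most
$$2^{1-H}\Big(1+\sum_h\big(1+2^h\Pr{}_0[y_{h,i_h}=a_{1:h}]\big)\Big).$$
Under $\Pr_0$, the string $y_{h,i_h}$ is independent of $a_{1:h-1}$. Hence $\Pr_0[y_{h,i_h}=a_{1:h}]\le2^{1-h}$, and the cost is at most $2^{1-H}(1+3H)\le t/2$. This proves the claim.

**Many queries.** Let the oracle answer $\mathbb E_0F_\varnothing$ whenever this is valid, and answer exactly otherwise. Fix the algorithm's randomness and consider its run on the answers $\mathbb E_0F_\varnothing$. This run determines $m$ queries and an output policy. Treat the output as one more query, with $F$ equal to the reward, so that $F_\varnothing=0$.

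All but $(m+1)2^{H^2}$ instances are unexposed by these queries. On each such instance, the algorithm follows this run and its output has value at most $t$. Averaging over the algorithm's randomness proves Theorem 1.4. ∎

## Appendix A: Lemmas for similarity search

*Proof of Lemma 5.1 (following [Bro97, IM98]).* Let $p=\lceil\log d/(c\log(1/\theta))\rceil$. Then $\theta^{cp}\le1/d$ and $\theta^p\ge\theta d^{-1/c}$. In one trial, draw $p$ random orderings of $[n]$, and give each set the key consisting of its first element in each ordering. Two sets receive the same key with probability $J^p$. Sort by key and check the colliding pairs one at a time, stopping at the first with $J\ge\theta^c$.

Run $k=\lceil2d^{1/c}/\theta\rceil$ trials, aborting after $4kd$ unsuccessful checks. A pair with $J\ge\theta$ collides in some trial with probability at least $1-e^{-2}$. The expected number of collisions with $J<\theta^c$ is at most $kd^2\theta^{cp}\le kd$, so we abort with probability at most $1/4$. The procedure therefore succeeds with probability greater than $1/2$. Repeat it $\lceil\log_2(1/\beta)\rceil$ times. ∎

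*Proof of Lemma 6.1 (following [KKK18]).* Let $k=\lceil d^{1/3}\rceil$, $\kappa=\log(100d^2)$ and $D=8\sqrt{k\kappa}$. Let $p$ be the least positive integer with $\sigma^{(c-1)p}\le1/D$, and let $m=\lceil2\kappa D^2\sigma^{-2p}\rceil$. Then $p=O(\log d)$ and $\sigma^{-p}\le D^{1/(c-1)}/\sigma$, so
$$k\le m\le d^{1/3+O(1/c)}\sigma^{-2}\operatorname{polylog}d.$$

Sample $m$ independent uniform tuples from $[n]^p$. Define $\hat a_i,\hat a'_j\in[-1,1]^m$ by multiplying the coordinates of $a_i$ and $a'_j$ in each tuple. The quantity $\hat\chi_{ij}=\langle\hat a_i,\hat a'_j\rangle/m$ has mean $\chi_{ij}^p$. By Hoeffding's inequality, except with probability $1/50$,
$$|\hat\chi_{ij}-\chi_{ij}^p|\le\sigma^p/D\quad\text{for all }i,j.$$
On this event, $|\chi_{ij}|\ge\sigma$ implies $\hat\chi_{ij}^2\ge\sigma^{2p}/4$, and $|\chi_{ij}|<\sigma^c$ implies $\hat\chi_{ij}^2\le4\sigma^{2p}/D^2$.

Split $[d]$ into at most $k^2$ groups of size at most $k$, and draw independent signs $\varepsilon_i,\varepsilon'_j$. For groups $I,I'$, let
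$$Z_{II'}=\sum_{i\in I,\,j\in I'}\varepsilon_i\varepsilon'_j\hat\chi_{ij}^2=\frac1{m^2}\Big\langle\sum_{i\in I}\varepsilon_i\hat a_i\hat a_i^\top,\ \sum_{j\in I'}\varepsilon'_j\hat a'_j\hat a_j'^\top\Big\rangle.$$
Choose any pair of groups with $|Z_{II'}|\ge\sigma^{2p}/4$, if there is one, and check its at most $k^2$ pairs exactly.

Apply Hoeffding's inequality first to the sums over $j$ and then to the sum over $i$. Except with probability $2/50$, every pair of groups whose correlations are all below $\sigma^c$ in absolute value has
$$|Z_{II'}|\le2k\kappa\cdot4\sigma^{2p}/D^2=\sigma^{2p}/8.$$
Now suppose that $|\chi_{ij}|\ge\sigma$ for some $i\in I$ and $j\in I'$. With all other signs fixed, the average of $\varepsilon_i\varepsilon'_jZ_{II'}$ over the four choices of these two signs is $\hat\chi_{ij}^2$. So $|Z_{II'}|\ge\sigma^{2p}/4$ with probability at least $1/4$. One trial therefore succeeds with probability at least $1/4-3/50$, and $O(\log(1/\beta))$ trials suffice.

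Computing the sampled vectors takes time $O(dmp)$. The matrix of each group is an $m\times k\times m$ product, so all of them cost $k^2m^{\omega+O(1/c)}$. All the $Z_{II'}$ form one matrix product with dimensions at most $m^2$, which costs $m^{2\omega+O(1/c)}$. The final check costs $O(k^2n)$. Since $\omega\ge2$, each term is within the claimed bound. ∎

## References

- [ADV+25] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. More asymmetry yields faster matrix multiplication. SODA 2025.
- [BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.
- [BKSN03] J. A. Bagnell, S. Kakade, J. Schneider, A. Ng. Policy search by dynamic programming. NeurIPS 2003.
- [Bro97] A. Broder. On the resemblance and containment of documents. Compression and Complexity of Sequences, 1997.
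- [CDF+01] E. Cohen, M. Datar, S. Fujiwara, A. Gionis, P. Indyk, R. Motwani, J. Ullman, C. Yang. Finding interesting associations without support pruning. IEEE TKDE, 2001.
- [FGV17] V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA 2017.
- [GMR24a] N. Golowich, A. Moitra, D. Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. STOC 2024. arXiv:2309.09457.
- [GMR24b] N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. FOCS 2024.
- [HC26] R. Huang, J. Cheng. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975.
- [HLSW21] B. Hao, T. Lattimore, C. Szepesvári, M. Wang. Online sparse reinforcement learning. AISTATS 2021.
- [IM98] P. Indyk, R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. STOC 1998.
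- [IP26] G. Iakovidis, A. Pensia. Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701.
- [Jag13] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML 2013.
- [JYWJ20] C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT 2020.
- [Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
- [KKK18] M. Karppa, P. Kaski, J. Kohonen. A faster subquadratic algorithm for finding outlier correlations. ACM Transactions on Algorithms, 2018.
- [MBFR23] Z. Mhammedi, A. Block, D. Foster, A. Rakhlin. Efficient model-free exploration in low-rank MDPs. NeurIPS 2023.
- [MCK+24] A. Modi, J. Chen, A. Krishnamurthy, N. Jiang, A. Agarwal. Model-free representation learning and exploration in low-rank MDPs. JMLR, 2024.
- [MHKL20] D. Misra, M. Henaff, A. Krishnamurthy, J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML 2020.
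- [Ope26] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.
- [Pen24] A. Pensia. A sub-quadratic time algorithm for robust sparse mean estimation. ICML 2024.
- [RF25] D. Rohatgi, D. Foster. Necessary and sufficient oracles: toward a computational taxonomy for reinforcement learning. arXiv:2502.08632.
- [SB14] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- [SSX21] A. Shrivastava, Z. Song, Z. Xu. Sublinear least-squares value iteration via locality sensitive hashing. Preprint, 2021.
- [THF+17] H. Tang et al. #Exploration: a study of count-based exploration for deep reinforcement learning. NeurIPS 2017.
- [Val15] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. JACM, 2015.
- [XFB+23] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR 2023.
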